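# Deep Neural Networks with Dependent Weights Beyond Initialisation: Uniform Infinite-Width Limit, Training Dynamics and Random Tangent Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee et al. (2023) proved that a deep network with random per-node variances converges to a mixture of Gaussian processes. Their theorem concerns the initial parameters, finitely many inputs, and widths sent to infinity one after another. We prove that the whole map from inputs and parameters to outputs converges, up to a partial isometry of the parameters. The convergence is uniform over bounded inputs and over every ball around the initialisation. The widths may grow at arbitrary relative rates, the variances need no moments, and the ReLU is allowed. The limit is an explicit, generally nonlinear, random function on a Hilbert space. For smooth activations we deduce the limit of gradient training at every depth. We also prove, under non-degeneracy conditions, the conjecture of Lee et al. that a non-trivial Lévy measure produces a random tangent kernel which evolves during training.

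## 1 Introduction

Wide networks with iid Gaussian weights are described by two limit theorems. At initialisation they converge to Gaussian processes (Neal, 1996; Matthews et al., 2018). Around the initialisation they become affine in their parameters, so that training is governed by a fixed tangent kernel (Jacot et al., 2018; Liu et al., 2020). In neither limit does an individual hidden node matter.

Lee et al. (2023) give each hidden node a random variance, shared by its outgoing weights. They assume only that the variances in each layer are iid and that their sum converges in distribution. Their main theorem (Theorem 16) identifies a mixture of Gaussian processes (MoGP) as the limit of the initial outputs at finitely many inputs, in the order $\lim_{p_L}\cdots\lim_{p_1}$ of the widths. They leave the simultaneous limit open, and conjecture that the tangent kernel is random and changes during training.

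Apollonio et al. (2025) showed that these iterated limits can be permuted when the activation is bounded, or when the Lévy measures above the first hidden layer are finite. Caron et al. (2025) studied training for one hidden layer with deterministic variances.

Our aim is to find the limit of the deep network as a function of its parameters. The MoGP is the value of this function at one point. With no further assumption on the variances, and as $\min_l p_l\to\infty$, we obtain the following.

- The network converges uniformly over bounded inputs and bounded displacements of all its parameters (Theorem 3). This covers the ReLU.
- For smooth activations, the gradient flow, its predictions and its tangent kernel converge uniformly on bounded time intervals (Theorem 7).
- Under non-degeneracy conditions, the limiting tangent kernel is random and evolves exactly when some Lévy measure is non-trivial (Theorem 8).

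The limit is not affine, so the usual argument through a vanishing Hessian is unavailable. We keep the nodes of large variance nonlinear and linearise the others. The remainder is controlled by dimension-free bounds on Gaussian suprema.

**An illustrative example.** Take one hidden layer and no bias. Suppose that the ordered variances converge to $\tilde\lambda_1\ge\tilde\lambda_2\ge\cdots$, and that the vanishing variances have total mass $a$. Up to redundant parameters, the limit is
$$\sum_k\sqrt{\tilde\lambda_k}\,(g_k+c_k)\,\phi\big(\langle\theta_k+u_k,x\rangle/\sqrt{d_{\rm in}}\big)+\sqrt a\,\big(G(x)+\psi(x)\big).$$
Here $g_k,\theta_k$ are standard Gaussian and $G$ is the classical Gaussian process limit. The parameters are the square-summable sequences $(c_k),(u_k)$ and a function $\psi$ in the reproducing kernel Hilbert space (RKHS) of the classical tangent kernel. In a deep network the two parts interact, since moving one large node changes the input of all the small nodes above it.

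**Organisation of the article.** Sections 2 and 3 describe the variances, the network and its limit. Section 4 contains the main theorem, and Section 5 its consequences for training. Examples and related work follow in Sections 6 and 7. The estimates are proved in the appendices.

**Notations.** We write $\mathbf p\to\infty$ for the limit along any fixed sequence of widths $\mathbf p=(p_1,\dots,p_L)$ with $\min_l p_l\to\infty$. Convergence in probability is $\xrightarrow{\rm pr}$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_{\rm op},\|\cdot\|_{\rm HS}$ are the operator and Hilbert–Schmidt norms.

## 2 Background Material on Sums of Variances

Let $a\ge0$, and let $\rho$ be a measure on $(0,\infty)$ with $\int\min(1,u)\rho(du)<\infty$. Let $\tilde\lambda_1\ge\tilde\lambda_2\ge\cdots$ be the points of a Poisson process with mean measure $\rho$, padded with zeros. The law of $a+\sum_k\tilde\lambda_k$ is denoted by $\operatorname{ID}(a,\rho)$.

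**Lemma 1.** *Let $\lambda_{p,1}\ge\dots\ge\lambda_{p,p}$ be the ordered values of $p$ iid nonnegative variables whose sum converges in distribution to $\operatorname{ID}(a,\rho)$. There are a coupling and random integers $J_p\to\infty$ such that, almost surely,*
$$\sum_{k\le J_p}|\lambda_{p,k}-\tilde\lambda_k|\to0,\qquad\sum_{k>J_p}\lambda_{p,k}\to a,\qquad\max_{k>J_p}\lambda_{p,k}\to0.\tag{1}$$

*Proof.* By Kallenberg (2002, Theorems 15.28 and 15.29), $\sum_k\delta_{\lambda_{p,k}}$ converges on $(0,\infty]$ to the Poisson process. Moreover, if $\rho(\{h\})=0$, the mean of $\sum_k\lambda_{p,k}\mathbf 1_{\{\lambda_{p,k}\le h\}}$ tends to $a+\int_0^hu\rho(du)$. Its variance is at most $h$ times its mean.

Letting $h\to0$ shows that the ordered values and their sum converge jointly to $(\tilde\lambda_k)_k$ and $a+\sum_k\tilde\lambda_k$. Apply Skorokhod's representation and let $J_p$ grow slowly enough. ∎

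Nodes with $k\le J_p$ are called *heavy*, and the others *light*. We use one sequence $J_{\mathbf p}$ for all layers.

## 3 Statistical Model

### 3.1 Feedforward Neural Network

The network has $L\ge1$ hidden layers, $p_0=d_{\rm in}$ inputs and $p_{L+1}=m$ outputs. Node $k$ of layer $l$ has a standard Gaussian vector $\theta^{(l)}_k\in\mathbb R^{1+p_{l-1}}$ of initial parameters. Each hidden node also has a variance $\lambda_k^{(l)}\ge0$, whose law depends on $l$ and $p_l$. All these variables are independent.

Fix $\sigma_b\ge0$. For an input $x$ and a displacement $\Delta=(\Delta_k^{(l)})\in\mathbb R^{N_{\mathbf p}}$ of all the parameters, set $H^{(0)}=(\sigma_b,x/\sqrt{d_{\rm in}})$ and
$$Z^{(l)}_k=\langle\theta^{(l)}_k+\Delta_k^{(l)},H^{(l-1)}\rangle,\qquad H^{(l)}=\Big(\sigma_b,\big(\sqrt{\lambda^{(l)}_k}\,\phi(Z^{(l)}_k)\big)_{k\le p_l}\Big).$$
The output is $f_{\mathbf p}(x,\Delta)=(Z_k^{(L+1)})_{k\le m}$. At $\Delta=0$ this is the model of Lee et al. (2023), with their scale $\sigma_v$ absorbed into the inputs and variances.

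### 3.2 Asymptotic Assumptions

As in Lee et al. (2023), we assume throughout that $\sum_k\lambda_k^{(l)}$ converges in distribution to $\operatorname{ID}(a^{(l)},\rho^{(l)})$ for $l=1,\dots,L$. We order the hidden nodes by decreasing variance. This only permutes the coordinates of $\Delta$, and it preserves the law of $\theta$.

We use three conditions on the activation, each stronger than the one before.

- **(A0)** $\phi$ is continuous and polynomially bounded.
- **(A1)** $\phi(z)=\phi(0)+\int_0^z\phi'$, where $\phi'$ is Borel, polynomially bounded and continuous outside a Lebesgue-null set.
- **(A2)** $\phi$ is $C^3$, with polynomially bounded third derivative.

Condition (A0) is that of Lee et al. The ReLU, its integer powers and the leaky ReLU satisfy (A1). The tanh, sigmoid, softplus and GELU satisfy (A2).

### 3.3 The Limiting Network

A *state* $s=(x,\beta^{(1)},\dots,\beta^{(L)})\in\mathbb R^{d_{\rm in}}\times(\ell^2)^L$ consists of an input and a shift for the pre-activation of each heavy node. The set $\mathcal S_r$ of states with $|x|\le r$ and all $\|\beta^{(l)}\|_{\ell^2}\le r$ is compact for the metric
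$$\operatorname{dist}(s,s')=|x-x'|+\sum_{l,k}2^{-k}|\beta_k^{(l)}-\beta_k'^{(l)}|.$$
A function of the state is called continuous if it is continuous on each $\mathcal S_r$. Let $\mathcal D$ be the countable set of states with rational coordinates, finitely many of them non-zero. Then $\mathcal D\cap\mathcal S_r$ is dense in $\mathcal S_r$.

Let $(\tilde\lambda^{(l)}_k)_k$ be the ordered points of independent Poisson processes with mean measures $\rho^{(l)}$. Put $K^{(1)}(s,s')=Q^{(1)}(s,s')=\sigma_b^2+x^Tx'/d_{\rm in}$. Given the Poisson processes and the lower layers, let $\zeta_k^{(l)}$, $k\ge1$, be iid centred Gaussian processes with covariance $K^{(l)}$. Define
$$\begin{aligned}
K^{(l+1)}(s,s')&=\sigma_b^2+a^{(l)}\mathbf E\big[\phi(\zeta_1^{(l)}(s))\phi(\zeta_1^{(l)}(s'))\mid K^{(l)}\big]\\
&\quad+\sum_k\tilde\lambda_k^{(l)}\phi\big(\zeta_k^{(l)}(s)+\beta^{(l)}_k\big)\phi\big(\zeta_k^{(l)}(s')+\beta_k'^{(l)}\big),\\
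Q^{(l+1)}(s,s')&=K^{(l+1)}(s,s')+a^{(l)}\mathbf E\big[\phi'(\zeta_1^{(l)}(s))\phi'(\zeta_1^{(l)}(s'))\mid K^{(l)}\big]\,Q^{(l)}(s,s').
\end{aligned}\tag{2}$$
These kernels are positive semi-definite. The objects of layer $l$ depend on a state only through $x,\beta^{(1)},\dots,\beta^{(l-1)}$. For $\beta=\beta'=0$, the first recursion is that of Lee et al. The second has the form of the recursion of Jacot et al. (2018).

**Lemma 2.** *Under (A1), the processes $\zeta^{(l)}_k$ have continuous versions. Almost surely, $K^{(l)}$ and $Q^{(l)}$ are continuous, and $K^{(l)}(s,s)=0$ implies $Q^{(l)}(s,s)=0$.*

Let $\mathcal H^{(l)}$ be the RKHS of $Q^{(l)}$. The limiting parameter space is the separable Hilbert space
$$\mathcal W=\bigoplus_{l=1}^L\ell^2(\mathbb N;\mathcal H^{(l)})\oplus(\mathcal H^{(L+1)})^m.$$
An element $w$ thus assigns a function $w_k^{(l)}\in\mathcal H^{(l)}$ to each heavy node and each output. Define the state $s(x,w)$, layer by layer, and the *limiting network* $f$ by
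$$\beta_k^{(l)}=w_k^{(l)}(x,\beta^{(1)},\dots,\beta^{(l-1)}),\qquad f_k(x,w)=\big(\zeta_k^{(L+1)}+w_k^{(L+1)}\big)\big(s(x,w)\big).\tag{3}$$
We have $\|\beta^{(l)}\|_{\ell^2}\le\|w\|\,Q^{(l)}(s,s)^{1/2}$. By induction on $l$, each bounded set of pairs $(x,w)$ is therefore mapped into some $\mathcal S_r$, with $r$ random and finite. In particular, $f$ is bounded on bounded sets. The function $f(\cdot,0)$ is the MoGP, and it is already defined under (A0).

## 4 Infinite-Width Limit on Balls of Parameters

### 4.1 Statement of the Main Theorem

**Theorem 3 (Uniform limit).** *Under (A0), the finite-dimensional distributions of $f_{\mathbf p}(\cdot,0)$ converge to those of $f(\cdot,0)$ as $\mathbf p\to\infty$.*

*Under (A1), there are a coupling of the networks with the limit, and random linear maps $U_{\mathbf p}:\mathbb R^{N_{\mathbf p}}\to\mathcal W$, with the following properties. The operators $U_{\mathbf p}U_{\mathbf p}^*$ are orthogonal projections that converge strongly to the identity, almost surely. For every $R>0$,*
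$$\begin{aligned}
\sup_{|x|\le R,\ |\Delta|\le R}\big|f_{\mathbf p}(x,\Delta)-f(x,U_{\mathbf p}\Delta)\big|&\xrightarrow{\rm pr}0,\\
\sup_{|x|\le R,\ \|w\|\le R}\big|f_{\mathbf p}(x,U_{\mathbf p}^*w)-f(x,w)\big|&\xrightarrow{\rm pr}0.
\end{aligned}\tag{4}$$

The first assertion, applied also to networks truncated at a hidden layer, is Theorem 16 of Lee et al. with a simultaneous limit. The main content is (4). Its suprema include displacements that depend arbitrarily on the initial weights, as trained parameters do.

### 4.2 Proof of Theorem 3

We use the coupling of Lemma 1, with $\theta$ independent of it. For $s\in\mathcal D$, consider the initial network with shifted pre-activations. It is given by $h^{(0)}(s)=(\sigma_b,x/\sqrt{d_{\rm in}})$ and
$$z^{(l)}_k(s)=\langle\theta_k^{(l)},h^{(l-1)}(s)\rangle,\qquad h^{(l)}(s)=\Big(\sigma_b,\big(\sqrt{\lambda_k^{(l)}}\phi(z^{(l)}_k(s)+\beta^{(l)}_k)\big)_k\Big).$$
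We linearise it through the light nodes only. Starting from $A^{(0)}=0$, define vectors $\tau_k^{(l)}(s)\in\mathbb R^{N_{\mathbf p}}$ and matrices $A^{(l)}(s)$ by
$$\begin{aligned}
\langle\tau_k^{(l)}(s),\Delta\rangle&=\langle\Delta_k^{(l)},h^{(l-1)}(s)\rangle+\langle\theta_k^{(l)},A^{(l-1)}(s)\Delta\rangle,\\
A^{(l)}(s)\Delta&=\Big(0,\big(\mathbf 1_{\{k>J_{\mathbf p}\}}\sqrt{\lambda_k^{(l)}}\,\phi'(z_k^{(l)}(s))\langle\tau_k^{(l)}(s),\Delta\rangle\big)_k\Big).
\end{aligned}$$

**Proposition 4 (Fixed states).** *Under (A1), jointly in the sense of finite-dimensional distributions over $s,s'\in\mathcal D$ and all nodes,*
$$z_k^{(l)}(s)\to\zeta_k^{(l)}(s),\qquad\langle\tau_k^{(l)}(s),\tau_{k'}^{(l')}(s')\rangle\to\mathbf 1_{\{(l,k)=(l',k')\}}Q^{(l)}(s,s').$$
*The convergence of the $z_k^{(l)}$ also holds under (A0).*

Next fix $R,r\ge1$. For each $\delta\in\{1,\frac12,\frac13,\dots\}$, fix a finite non-random set $\mathcal N_\delta\subset\mathcal D\cap\mathcal S_r$. Let $\mathcal T^{(l)}$ be the set of triples $(x,\Delta,s)$, with $|\Delta|\le R$ and $s=(x_s,\beta)\in\mathcal N_\delta$, such that
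$$|x-x_s|<\delta,\qquad|\langle\tau_k^{(i)}(s),\Delta\rangle-\beta_k^{(i)}|<\delta\quad\text{for all }i\le l,\ k\le1/\delta.$$
We write $Y=o(1)$ if $\lim_{\delta\to0}\limsup_{\mathbf p}\Pr(|Y|>\epsilon)=0$ for all $\epsilon>0$. We write $Y=O(1)$ if $\lim_{B\to\infty}\limsup_{\delta\to0}\limsup_{\mathbf p}\Pr(|Y|>B)=0$.

**Proposition 5 (Uniform expansion).** *Under (A1), for $k\le m$,*
$$\sup_{\mathcal T^{(L)}}\big|Z_k^{(L+1)}(x,\Delta)-z_k^{(L+1)}(s)-\langle\tau_k^{(L+1)}(s),\Delta\rangle\big|=o(1).$$

Both propositions are proved in Appendix B. The proof of Proposition 4 does not use rationality of the coordinates, so taking $\beta=0$ gives the first assertion of the theorem. Now assume (A1).

*Construction of $U_{\mathbf p}$.* For $\alpha=(l,k,s)$ with $s\in\mathcal D$, write $\tau_\alpha=\tau_k^{(l)}(s)$, or $0$ if $k>p_l$. Define $\psi_\alpha\in\mathcal W$ by $\langle\psi_\alpha,w\rangle=w_k^{(l)}(s)$. By Lemma 2, the $\psi_\alpha$ span a dense subspace.

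Proposition 4 concerns countably many real variables. Skorokhod's representation and the transfer theorem (Kallenberg, 2002, Theorems 4.30 and 6.10) therefore give a coupling under which, almost surely,
$$z_k^{(L+1)}(s)\to\zeta_k^{(L+1)}(s),\qquad\langle\tau_\alpha,\tau_{\alpha'}\rangle\to\langle\psi_\alpha,\psi_{\alpha'}\rangle.$$
Proposition 5 depends only on the law of each network together with $J_{\mathbf p}$, so it remains valid.

The Gram–Schmidt procedure gives an orthonormal basis $(u_i)$ of $\mathcal W$ made of finite combinations of the $\psi_\alpha$. Let $u_{\mathbf p,i}$ be the same combinations of the $\tau_\alpha$. Their Gram matrix tends entrywise to the identity. Choose $n_{\mathbf p}\to\infty$ slowly enough that the first $n_{\mathbf p}$ of them are linearly independent, and orthonormalise these into $\hat u_{\mathbf p,i}$. Then $|\hat u_{\mathbf p,i}-u_{\mathbf p,i}|\to0$ for each $i$. Set
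$$U_{\mathbf p}\Delta=\sum_{i\le n_{\mathbf p}}\langle\hat u_{\mathbf p,i},\Delta\rangle u_i.$$
The operator $U_{\mathbf p}U_{\mathbf p}^*$ is the projection onto the span of $u_1,\dots,u_{n_{\mathbf p}}$.

Each $\psi_\alpha$ is a finite sum $\sum_ic_iu_i$, and convergence of the inner products gives $|\tau_\alpha-\sum_ic_iu_{\mathbf p,i}|\to0$. Hence $|\tau_\alpha-U_{\mathbf p}^*\psi_\alpha|\to0$ and $U_{\mathbf p}\tau_\alpha\to\psi_\alpha$. Call $(\Delta,w)$ *matched* if both have norm at most $R$, and either $w=U_{\mathbf p}\Delta$ or $\Delta=U_{\mathbf p}^*w$. We have shown that, for each $\alpha$,
$$\sup_{\rm matched}\big|\langle\tau_k^{(l)}(s),\Delta\rangle-w_k^{(l)}(s)\big|\to0\quad\text{almost surely}.\tag{5}$$

*Uniform convergence.* Fix $\epsilon>0$. Choose $r$ such that, with probability at least $1-\epsilon$, $s(x,w)\in\mathcal S_r$ whenever $|x|,\|w\|\le R$. By Lemma 2, there is a non-random $0<\gamma\le2^{-1/\delta}\delta/4$ with the following property. With probability at least $1-\delta$, all $s,s'\in\mathcal S_r$ at distance at most $\gamma$ satisfy
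$$\max_{k\le m}|\zeta_k^{(L+1)}(s)-\zeta_k^{(L+1)}(s')|\le\delta,\qquad R\max_l\|Q^{(l)}(s,\cdot)-Q^{(l)}(s',\cdot)\|_{\mathcal H^{(l)}}\le\delta/4.$$
Take $\mathcal N_\delta$ to be a $\gamma$-net of $\mathcal S_r$, and work on these two events.

Given $|x|\le R$ and a matched pair, let $s^*=s(x,w)$. Choose $s=(x_s,\beta)\in\mathcal N_\delta$ within $\gamma$ of $s^*$. By (3), the shifts of $s^*$ are $w_k^{(l)}(s^*)$. For $l\le L$ and $k\le1/\delta$, it follows that $|w_k^{(l)}(s)-\beta_k^{(l)}|\le\delta/2$. By (5), $(x,\Delta,s)\in\mathcal T^{(L)}$ for all large $\mathbf p$, simultaneously for all such $x$ and pairs.

Proposition 5 now replaces $Z_k^{(L+1)}(x,\Delta)$ by $z_k^{(L+1)}(s)+\langle\tau_k^{(L+1)}(s),\Delta\rangle$, with a uniform error $o(1)$. For large $\mathbf p$, this expression is uniformly within $2\delta$ of $(\zeta_k^{(L+1)}+w_k^{(L+1)})(s^*)=f_k(x,w)$. Letting $\mathbf p\to\infty$, then $\delta\to0$, then $\epsilon\to0$ proves both parts of (4). ∎

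## 5 Infinite-Width Limit of Training

Fix training inputs $x_1,\dots,x_n$ and a loss $\ell:\mathbb R^{mn}\to[0,\infty)$. Put
$$\mathcal L_{\mathbf p}(\Delta)=\ell\big((f_{\mathbf p}(x_i,\Delta))_{i\le n}\big),\qquad\mathcal L(w)=\ell\big((f(x_i,w))_{i\le n}\big).$$
The variances stay fixed during training. We use the coupling of Theorem 3.

**Corollary 6 (Regularised training).** *Assume (A1), and let $\ell$ be continuous and $\mu>0$. Then*
$$\inf_\Delta\{\mathcal L_{\mathbf p}(\Delta)+\mu|\Delta|^2\}\xrightarrow{\rm pr}\inf_w\{\mathcal L(w)+\mu\|w\|^2\}.$$

*Proof.* The infima can be restricted to balls of squared radii $\mathcal L_{\mathbf p}(0)/\mu$ and $\mathcal L(0)/\mu$, which are tight. Since $U_{\mathbf p}$ and $U^*_{\mathbf p}$ are contractions, the two parts of (4) give the two inequalities. ∎

The gradient flows are $\dot\Delta_t=-\nabla\mathcal L_{\mathbf p}(\Delta_t)$ and $\dot w_t=-\nabla\mathcal L(w_t)$, both started at $0$. The limiting tangent kernel is
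$$\Theta(x,x';w)=\big(\langle\nabla_wf_k(x,w),\nabla_wf_{k'}(x',w)\rangle\big)_{k,k'\le m},$$
and $\Theta_{\mathbf p}$ is defined from $f_{\mathbf p}$ in the same way.

**Theorem 7 (Training dynamics).** *Assume (A2), and let $\ell$ have a locally Lipschitz gradient. Almost surely, $f$ is $C^1$ in $w$ and the limiting flow has a unique global solution. Uniformly in $t\le t_0$ and $|x|,|x'|\le R$, for all finite $t_0$ and $R$,*
$$\|U_{\mathbf p}\Delta_t-w_t\|+|f_{\mathbf p}(x,\Delta_t)-f(x,w_t)|+|\Theta_{\mathbf p}(x,x';\Delta_t)-\Theta(x,x';w_t)|\xrightarrow{\rm pr}0.$$
*The same holds for finitely many steps of gradient descent, with any prescribed step sizes and minibatch losses.*

**Theorem 8 (Random and evolving tangent kernel).** *Let $\phi$ be non-constant and $C^4$, with polynomially bounded fourth derivative. Assume $\sigma_b>0$, $m=1$ and $(a^{(l)},\rho^{(l)})\ne(0,0)$ for every $l$. Use the loss $\frac12\sum_i(y_i-f(x_i,w))^2$.*

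1. *If every $\rho^{(l)}$ is trivial, then $\Theta$ is deterministic and does not depend on $w$.*
2. *Otherwise, the law of $\Theta(x_1,x_1;0)$ has unbounded support. Moreover, for all labels $y\in\mathbb R^n$ outside an affine hyperplane,*
$$\Pr\Big(\tfrac{d}{dt}\Theta(x_1,x_1;w_t)\big|_{t=0}\ne0\Big)>0.$$

The last probability can be less than one. If all the Lévy measures are finite, then all the Poisson processes are empty with positive probability.

## 6 Examples

**Constant variance, group lasso and inverse gamma priors.** With the scalings of Lee et al., all the Lévy measures are trivial. The kernels (2) do not depend on the shifts, and $f$ is affine in $w$. Theorem 3 gives linearisation on balls, with no condition on the ratios of the widths.

**Horseshoe and beta models.** Here $a^{(l)}=0$, so $Q^{(l)}=K^{(l)}$. The limit is a network with countably many trainable nodes in each layer. The infinite mean of the horseshoe variances plays no role in our assumptions.

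**Bottlenecks.** The proofs of Theorems 3 and 7 use the variances only through (1), so they also apply to deterministic variances satisfying (1). Taking finitely many fixed non-zero variances in some layers, and $1/p_l$ in the others, gives networks of any depth with any number of bottlenecks.

## 7 Discussion and Further Directions

**Limits at initialisation.** Proposition 4 follows the conditional covariance from layer to layer, as Hanin (2023) does for iid weights. Apollonio et al. (2025) also identify the Bayesian posterior of the present model at finitely many inputs. That problem involves only the law of the initial outputs.

**Asymmetrical scaling.** For one hidden layer with fixed output weights, Caron et al. (2025) obtain a random tangent kernel at initialisation, global convergence and feature learning. Their splitting of the variances is a shallow counterpart of our heavy and light nodes.

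**Networks with bottlenecks.** Littwin et al. (2021) view a wide network with a bottleneck as a composition of kernel machines, an idea that (3) extends. They derive the dynamics with one hidden layer after the bottleneck, and leave greater depth open. Zhu et al. (2022) describe linear bottleneck networks on balls around the initialisation. In our setting, each layer may contain infinitely many heavy nodes alongside the light ones.

**What remains open.** Our results give no rates, and they concern bounded training times. For the ReLU we prove the uniform limit and Corollary 6, but not convergence of the gradient dynamics.

# Appendices

**Organisation of the appendices.** Appendix A gives the Gaussian estimate applied at each layer. Appendix B contains the remaining proofs.

## A Background Material on Gaussian Suprema

For a bounded map $F=(F_k)_k$ from a set $T$ to a Euclidean space, put
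$$\|F\|_\infty=\sup_t|F(t)|,\qquad\|F\|_G=\mathbf E_g\sup_t|\langle g,F(t)\rangle|.$$
Here $g$ is an independent standard Gaussian vector, and empty suprema are zero. We use the following standard facts. The first three follow from Gaussian concentration and the Sudakov–Fernique inequality (Ledoux and Talagrand, 1991, Chapter 3).

- **(G1)** $\|F\|_\infty\le2\|F\|_G$, and $\mathbf E_g\sup_t|\langle g,F(t)\rangle|^q\le C_q\|F\|_G^q$ for $q\ge1$.
- **(G2)** If $|F_k(t)-F_k(t')|\le\sum_{i\le j}|F^i_k(t)-F^i_k(t')|$ for all $k,t,t'$, then $\|F\|_G\le\|F\|_\infty+C_j\sum_i\|F^i\|_G$.
- **(G3)** If $T=T_1\cup\dots\cup T_j$, then $\|F\|_G\le\max_i\|F|_{T_i}\|_G+\sqrt{2\log j}\,\|F\|_\infty$.
- **(G4)** Let $X,X'$ be centred Gaussian processes on a compact metric space, with $\mathbf E(X'_s-X'_t)^2\le C\,\mathbf E(X_s-X_t)^2$. If $X$ is continuous, then $X'$ has a continuous version (Marcus and Shepp, 1972).
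- **(G5)** Let $\theta,\theta'$ be independent standard Gaussian vectors. If $\Pi$ is a locally Lipschitz map of polynomial growth into a finite-dimensional seminormed space, then $\mathbf E\|\Pi(\theta)-\mathbf E\Pi(\theta)\|\le\frac\pi2\mathbf E\|D\Pi(\theta)\theta'\|$. This is the Maurey–Pisier inequality (Pisier, 1986).

Let $\theta_k$ be finitely many iid standard Gaussian vectors. A *field* is a family
$$X_k(t)=\langle\theta_k,F(t)\rangle+b_k(t),$$
with $F$ and $b$ non-random. Its *size* is $[X]=\|F\|_G+\|b\|_\infty$. Given fields $X^1,\dots,X^j$ of total size at most $B$, and an integer $\nu\ge1$, their *envelope* is
$$M_k=Y(\theta_k)^\nu,\qquad Y(\theta)=1+B+\sum_i\sup_t|\langle\theta,F^i(t)\rangle|.$$
The $M_k$ are iid. By (G1), each of their moments is bounded in terms of $B$ and $\nu$. Also, $Y(\theta_k)\ge1+\sum_i\sup_t|X_k^i(t)|$.

The next lemma adapts the layerwise contraction argument of Bartlett and Mendelson (2002) to random Lipschitz constants.

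**Lemma 9.** *Let $c=(c_k)$ be non-random.*

*(a) For every field $X$, $\ \mathbf E\|(c_kM_kX_k)_k\|_G\le C|c|\,[X]$.*

*(b) If the $X^i$ have a common domain, and $\Psi$ is locally Lipschitz with polynomially bounded gradient, then $\mathbf E\|(c_k\Psi(X_k^1,\dots,X_k^j))_k\|_G\le C|c|$.*

*The constants depend only on $B,j,\nu,\Psi$, and may be taken increasing in $B$.*

*Proof.* (a) By Cauchy–Schwarz, the part $b$ of $X$ contributes at most $\|b\|_\infty\mathbf E(\sum_kg_k^2c_k^2M_k^2)^{1/2}\le C|c|\|b\|_\infty$.

For the part $F$, use the seminorm $\|v\|=\sup_t|\langle v,F(t)\rangle|$, and set $I_\nu(c)=\mathbf E\|\sum_kg_kc_kY(\theta_k)^\nu\theta_k\|$. We show by induction on $\nu\ge0$ that $I_\nu(c)\le C|c|\|F\|_G$. For $\nu=0$, condition on $g$.

The function $Y$ is even and $2B$-Lipschitz. The sum is therefore centred given $g$, and (G5) yields
$$\tfrac2\pi I_\nu(c)\le\mathbf E\Big\|\sum_kg_kc_kY(\theta_k)^\nu\theta_k'\Big\|+\nu\,\mathbf E\Big\|\sum_kg_kc_kY(\theta_k)^{\nu-1}\langle\nabla Y(\theta_k),\theta'_k\rangle\theta_k\Big\|.$$
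Integrating over $\theta'$ bounds the first term by $C|c|\|F\|_G$. Given $g$ and $\theta$, the variables $\langle\nabla Y(\theta_k),\theta_k'\rangle$ are independent centred Gaussians with standard deviations at most $2B$. By the contraction principle, the second term is at most $2B\nu\,\mathbf E_gI_{\nu-1}((g_kc_k)_k)$. Since $\mathbf E|(g_kc_k)_k|\le|c|$, the induction is complete.

(b) For $\nu$ large, $CM_k$ bounds both $|\Psi|$ and its Lipschitz constant on the ball of radius $Y(\theta_k)$. Apply (G2), and then (a). ∎

## B Proofs of the Main Theorems and Propositions

In the estimates below we condition on the variances and the Poisson points, so that (1) holds for non-random sequences. Dominated convergence and Fatou's lemma then give the unconditional statements. Let $\mathcal F_l$ be generated by $\theta^{(1)},\dots,\theta^{(l)}$. When treating layer $l$ we drop that index, and write $h=h^{(l-1)}$ and $A=A^{(l-1)}$.

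### B.1 Proof of Lemma 2

Let $(X,X')\sim\mathcal N(0,\Sigma)$. By the continuous mapping theorem and uniform integrability,
$$(\Sigma,c)\mapsto c\,\mathbf E[\phi'(X)\phi'(X')]\ \text{ is continuous wherever }\Sigma_{11}\Sigma_{22}>0\text{ or }c=0.\tag{6}$$

The lemma is clear for $l=1$. Assume it for $l$, condition on $K^{(l)}$, and fix $r$. The variable $\sup_{\mathcal S_r}|\zeta_k|$ has all moments, by Fernique's theorem. Hence $\sum_k\tilde\lambda_k\sup_{\mathcal S_r}\phi(\zeta_k+\beta_k)^2<\infty$ almost surely, and $K^{(l+1)}$ is continuous. By (6) and the induction hypothesis, so is $Q^{(l+1)}$.

If $K^{(l+1)}(s,s)=0$, then $a^{(l)}=0$, or $K^{(l)}(s,s)=0$, or $\phi\equiv0$. In each case $Q^{(l+1)}(s,s)=0$.

A process with conditional covariance $K^{(l+1)}$ is
$$\sigma_bg_0+\sqrt a\,G(s)+\sum_kg_k\sqrt{\tilde\lambda_k}\,\phi(\zeta_k(s)+\beta_k),$$
where the $g_k$ are iid standard Gaussian and $G$ is an independent centred Gaussian process with covariance $\mathbf E[\phi(\zeta_1(s))\phi(\zeta_1(s'))]$. By Hölder's inequality, $\mathbf E(G(s)-G(s'))^2\le C\,\mathbf E(\zeta_1(s)-\zeta_1(s'))^2$ on $\mathcal S_r$. So $G$ has a continuous version by (G4).

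Apply Lemma 9(b) on finite sets increasing to $\mathcal D\cap\mathcal S_r$. It bounds the expected supremum of any block $J<k\le J'$ of the series by $C(\sum_{k>J}\tilde\lambda_k)^{1/2}$. A subsequence of the partial sums thus converges uniformly, almost surely, which gives a continuous version. ∎

### B.2 Proof of Proposition 4

Define
$$K^{(l)}_{\mathbf p}(s,s')=\langle h(s),h(s')\rangle,\qquad Q^{(l)}_{\mathbf p}(s,s')=K^{(l)}_{\mathbf p}(s,s')+\operatorname{tr}\big(A(s)A(s')^T\big).$$
We prove two statements by induction on $l$. First, $(K_{\mathbf p}^{(l)},Q_{\mathbf p}^{(l)})$ converges in distribution on $\mathcal D^2$ to $(K^{(l)},Q^{(l)})$, jointly with the variables of the lower layers. Second, $\|A^{(l-1)}(s)\|_{\rm op}\xrightarrow{\rm pr}0$. Both are trivial for $l=1$. Assume them for $l$.

Given $\mathcal F_{l-1}$, the $z_k$ are iid centred Gaussian with covariance $K_{\mathbf p}$. They therefore converge to the $\zeta_k$, jointly with the earlier variables.

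The two terms defining $\tau_k$ involve different layers of $\Delta$, so
$$\langle\tau_k(s),\tau_{k'}(s')\rangle=\mathbf 1_{\{k=k'\}}K_{\mathbf p}(s,s')+\theta_k^TA(s)A(s')^T\theta_{k'}.$$
The conditional mean is $\mathbf 1_{\{k=k'\}}Q_{\mathbf p}(s,s')$. The conditional variance is at most
$$2\|A(s)\|^2_{\rm op}\|A(s')\|_{\rm HS}^2\le2\|A(s)\|_{\rm op}^2Q_{\mathbf p}(s',s')\xrightarrow{\rm pr}0.\tag{7}$$
For a vector $\tau'$ of a lower layer, $\langle\tau_k(s),\tau'\rangle=\langle\theta_k,A(s)\tau'\rangle\xrightarrow{\rm pr}0$. This proves the assertions of the proposition for layer $l$.

Now let $l\le L$, and let $\psi_k=\psi(z_k(s),z_k(s'))$ for a polynomially bounded Borel function $\psi$. By (1), $\sum_{k>J_{\mathbf p}}\lambda_k^2\to0$. The conditional Chebyshev inequality and (7) give
$$\begin{aligned}
\sum_{k>J_{\mathbf p}}\lambda_k\psi_k-a\,\mathbf E[\psi_1\mid\mathcal F_{l-1}]&\xrightarrow{\rm pr}0,\\
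\sum_{k>J_{\mathbf p}}\lambda_k\psi_k\langle\tau_k(s),\tau_k(s')\rangle-a\,Q_{\mathbf p}(s,s')\,\mathbf E[\psi_1\mid\mathcal F_{l-1}]&\xrightarrow{\rm pr}0.
\end{aligned}\tag{8}$$

In the sum defining $K_{\mathbf p}^{(l+1)}(s,s')$, the first $J$ terms converge for every fixed $J$. The terms with $J<k\le J_{\mathbf p}$ have conditional absolute mean at most a tight multiple of $\sum_{J<k\le J_{\mathbf p}}\lambda_k$. This vanishes as $\mathbf p\to\infty$ and then $J\to\infty$. The light nodes are unshifted for large $\mathbf p$, and the first line of (8) applies to them. Thus $K_{\mathbf p}^{(l+1)}\to K^{(l+1)}$ jointly with the earlier variables. The argument for the $K_{\mathbf p}$ and $z_k$ uses only (A0).

The second line of (8), with $\psi(z,z')=\phi'(z)\phi'(z')$, describes $Q_{\mathbf p}^{(l+1)}-K_{\mathbf p}^{(l+1)}$. Together with (6) and Lemma 2, it gives $Q_{\mathbf p}^{(l+1)}\to Q^{(l+1)}$.

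Finally, (7) and $\sum_{k>J_{\mathbf p}}\lambda_k^2\to0$ show, on taking conditional means, that
$$\Xi(s):=\sum_{k,k'>J_{\mathbf p}}\lambda_k\lambda_{k'}\langle\tau_k(s),\tau_{k'}(s)\rangle^2\xrightarrow{\rm pr}0.\tag{9}$$
By Cauchy–Schwarz,
$$\|A^{(l)}(s)\|_{\rm op}^4\le\|A^{(l)}(s)A^{(l)}(s)^T\|_{\rm HS}^2\le\Xi(s)^{1/2}\sum_k\lambda_k\phi'(z_k(s))^4|\tau_k(s)|^2\xrightarrow{\rm pr}0.\qquad∎$$

### B.3 Proof of Proposition 5

On $\mathcal T^{(l)}$, which is determined by $\mathcal F_l$, define
$$\mathcal E^{(l)}=H^{(l)}(x,\Delta)-h^{(l)}(s)-A^{(l)}(s)\Delta.$$
We prove by induction that $\|\mathcal E^{(l)}\|_G=o(1)$. Clearly $\|\mathcal E^{(0)}\|_G\le\delta$. Assume the claim for $\mathcal E=\mathcal E^{(l-1)}$.

**Step 1: three fields.** On $\mathcal T^{(l-1)}$ we have $Z_k=z_k+e_k+v_k$, where
$$e_k=\langle\tau_k(s),\Delta\rangle=\langle\theta_k,A\Delta\rangle+\langle\Delta_k,h\rangle,\qquad v_k=\langle\theta_k,\mathcal E\rangle+\langle\Delta_k,A\Delta+\mathcal E\rangle.$$
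Given $\mathcal F_{l-1}$, the families $z,e,v$ are fields. We regard $z$ and $e$ as defined for all $s\in\mathcal N_\delta$ and $|\Delta|\le R$.

The size $[z]=\|h\|_G$ is a continuous function of the matrix $K_{\mathbf p}$ on $\mathcal N_\delta$. It converges in distribution to a variable bounded by $\mathbf E[\sup_{\mathcal S_r}|\zeta_1|\mid K^{(l)}]$, whatever $\delta$ is.

For fixed $s$, the map $\Delta\mapsto A(s)\Delta$ has Gaussian norm at most $R\|A(s)\|_{\rm HS}\le RQ_{\mathbf p}(s,s)^{1/2}$. Also, $\|A\Delta\|_\infty\xrightarrow{\rm pr}0$ for fixed $\delta$. So (G3) and the boundedness of $Q^{(l)}$ on $\mathcal S_r^2$ give $\|A\Delta\|_G=O(1)$. Since $\sum_k|\Delta_k|^2\le R^2$, we obtain
$$[z]=O(1),\qquad[e]\le\|A\Delta\|_G+R\|h\|_\infty=O(1),\qquad[v]\le\|\mathcal E\|_G+R\|A\Delta+\mathcal E\|_\infty=o(1).$$
In particular, $\sup|v_k|=o(1)$ for each $k$. When $l=L+1$, this is the proposition.

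Suppose now that $l\le L$. Put $S_k=1+\sup|z_k|+\sup|e_k|+\sup|v_k|$. Let $M_k$ be a constant multiple of an envelope of $z,e,v$, chosen to dominate both $S_k$ and $\sup_{|u|\le S_k}|\phi'(u)|$. As $R\ge1$, we also have $|\tau_k(s)|\le M_k$. The constants in Lemma 9, applied conditionally on $\mathcal F_{l-1}$, are $O(1)$.

**Step 2: heavy nodes.** For $k\le J_{\mathbf p}$, coordinate $k$ of $\mathcal E^{(l)}$ is
$$\sqrt{\lambda_k}\,\big[\phi(z_k+e_k+v_k)-\phi(z_k+\beta_k)\big].$$
For fixed $k\le1/\delta$, this is at most $\sqrt{\lambda_k}M_k(\delta+\sup|v_k|)=o(1)$ in absolute value on $\mathcal T^{(l)}$.

The shifts $(\beta_k)$ form a field of size at most $r$. By Lemma 9(b), the coordinates $J<k\le J_{\mathbf p}$ have Gaussian norm $O(1)(\sum_{J<k\le J_{\mathbf p}}\lambda_k)^{1/2}$, uniformly in $J$. Letting $J\to\infty$ shows that the heavy nodes contribute $o(1)$.

**Step 3: the inherited error at light nodes.** Write $\sqrt\lambda X$ for the map $(\sqrt{\lambda_k}X_k)_{k>J_{\mathbf p}}$. For large $\mathbf p$, the light part of $\mathcal E^{(l)}$ is $\sqrt\lambda(D+\tilde D)$, where
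$$D_k=\phi(z_k+v_k)-\phi(z_k),\qquad\tilde D_k=\int_0^{e_k}\big[\phi'(z_k+v_k+u)-\phi'(z_k)\big]du.$$
We bound both on the larger set $\mathcal T^{(l-1)}$.

Since $|D_k|\le M_k|v_k|$, Lemma 9(a) and (G1) give $\|\sqrt\lambda D\|_\infty=o(1)$. Fix $\eta\in(0,1)$. Split $\mathcal N_\delta$ into at most $n(\eta)$ groups of diameter at most $\eta$. By compactness of $\mathcal S_r$, the number $n(\eta)$ can be chosen independently of $\delta$.

Put $\bar z_k(s)=z_k(s)-z_k(\bar s)$, where $\bar s$ is a fixed representative of the group of $s$. Within a group,
$$|D_k(t)-D_k(t')|\le2M_k|\bar z_k(t)-\bar z_k(t')|+M_k|v_k(t)-v_k(t')|.$$
By (G2), (G3) and Lemma 9(a),
$$\|\sqrt\lambda D\|_G\le O(1)\big([\bar z]+[v]\big)+\big(1+\sqrt{2\log n(\eta)}\big)\|\sqrt\lambda D\|_\infty,$$
where the $O(1)$ is uniform in $\eta$. As in Step 1, $[\bar z]$ converges in distribution to a variable bounded by
$$\mathbf E\Big[\sup_{s,s'\in\mathcal S_r,\ \operatorname{dist}(s,s')\le\eta}|\zeta_1(s)-\zeta_1(s')|\ \Big|\ K^{(l)}\Big].$$
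This tends to zero with $\eta$, by Lemma 2. Letting $\mathbf p\to\infty$, $\delta\to0$ and $\eta\to0$, in that order, gives $\|\sqrt\lambda D\|_G=o(1)$.

**Step 4: the linearisation error at light nodes.** By Cauchy–Schwarz,
$$\tilde\Xi:=\max_{s\in\mathcal N_\delta}\sum_{k,k'>J_{\mathbf p}}\lambda_k\lambda_{k'}M_k^6M_{k'}^6\langle\tau_k(s),\tau_{k'}(s)\rangle^2\le\max_s\Xi(s)^{1/2}\sum_k\lambda_kM_k^{14}.$$
By (9), $c_\delta\tilde\Xi=o(1)$ for any constants $c_\delta$. Since $|\tilde D_k|\le2M_k|e_k|$,
$$\|\sqrt\lambda\tilde D\|_\infty^2\le4R^2\max_s\Big\|\sum_{k>J_{\mathbf p}}\lambda_kM_k^2\tau_k(s)\tau_k(s)^T\Big\|_{\rm op}\le4R^2\tilde\Xi^{1/2}.$$
By (G3), it therefore suffices to bound the largest Gaussian norm over the pieces of $\mathcal T^{(l-1)}$ on which $s$ is fixed. On such a piece $z_k$ is constant.

For $\eta\in(0,1)$, set
$$\omega_\eta(z)=\sup_{|y|<2\eta}|\phi'(z+y)-\phi'(z)|,\qquad\kappa_k=\omega_\eta(z_k)+2M_k\mathbf 1_{\{\sup|v_k|\ge\eta\}}.$$
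Treating $|u|\le\eta$ and $|u|>\eta$ separately shows that the integrand of $\tilde D_k$ is bounded by $\kappa_k+2M_ku^2/\eta^2$. Changing first $e_k$ and then $v_k$, we get
$$|\tilde D_k(t)-\tilde D_k(t')|\le\kappa_k|e_k(t)-e_k(t')|+\frac{M_k}{\eta^2}|e_k(t)^3-e_k(t')^3|+2M_k|v_k(t)-v_k(t')|.$$
By (G2), three Gaussian norms remain to be bounded. The last one, $\|\sqrt\lambda Mv\|_G$, is $o(1)$ on all of $\mathcal T^{(l-1)}$ by Lemma 9(a).

For the cubic term, write
$$\sum_{k>J_{\mathbf p}}g_k\sqrt{\lambda_k}M_ke_k^3=\langle\Delta,\mathsf M(\Delta\otimes\Delta)\rangle,\qquad\mathsf M=\sum_{k>J_{\mathbf p}}g_k\sqrt{\lambda_k}M_k\,\tau_k(\tau_k\otimes\tau_k)^T.$$
Wick's formula expresses $\mathbf E_g\operatorname{tr}[(\mathsf M\mathsf M^T)^2]$ as three sums over $(k,k')$. In each of them, the summand is at most $\lambda_k\lambda_{k'}M_k^2M_{k'}^2|\tau_k|^4|\tau_{k'}|^4\langle\tau_k,\tau_{k'}\rangle^2$. Hence $\mathbf E_g\|\mathsf M\|_{\rm op}^4\le3\tilde\Xi$. On every piece, $\|\sqrt\lambda Me^3\|_G\le R^3(3\tilde\Xi)^{1/4}=o(1)$.

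For the linear term,
$$\|\sqrt\lambda\kappa e\|_G^2\le2R^2\sum_{k>J_{\mathbf p}}\lambda_k\omega_\eta(z_k(s))^2|\tau_k(s)|^2+8R^2\sum_k\lambda_kM_k^4\mathbf 1_{\{\sup|v_k|\ge\eta\}}.$$
The second sum does not depend on $s$. Its conditional mean is $O(1)([v]/\eta)^{1/2}$, which is $o(1)$ for fixed $\eta$.

For the first sum, let $\chi_\eta(\sigma^2)=\mathbf E\,\omega_\eta(\sigma g_1)^2$. This function is continuous on $(0,\infty)$ and locally bounded on $[0,\infty)$. By (8) and Lemma 2, the maximum over $s$ of the first sum converges in distribution to a variable bounded by
$$a\sup_{s\in\mathcal S_r}Q^{(l)}(s,s)\,\chi_\eta\big(K^{(l)}(s,s)\big).$$
The functions under this supremum are continuous, because $Q^{(l)}(s,s)$ vanishes wherever $K^{(l)}(s,s)$ does. They decrease pointwise to zero as $\eta\downarrow0$, by (A1). By Dini's theorem the supremum tends to zero.

Taking the limits in the same order as in Step 3 gives $\|\sqrt\lambda\tilde D\|_G=o(1)$. This completes the induction. ∎

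### B.4 Proof of Theorem 7

**Lemma 10.** *Let $\phi$ be $C^{j+1}$ with $\phi^{(j+1)}$ polynomially bounded. For every $R$ and $i\le j$, the variables $\sup_{|x|,|\Delta|\le R}\|\nabla_\Delta^if_{\mathbf p}(x,\Delta)\|_{\rm op}$ are tight.*

*Proof.* Work on the set of $(x,\Delta,u)$ with $|x|,|\Delta|\le R$ and $|u|\le1$. Let $\partial$ denote differentiation in $\Delta$ in the direction $u$. We claim that $\|\partial^iH^{(l)}\|_G$ is tight for $i\le j$. This is clear for $l=0$. If it holds for $H=H^{(l-1)}$, then
$$\partial^iZ_k=\langle\theta_k,\partial^iH\rangle+\langle\Delta_k,\partial^iH\rangle+i\langle u_k,\partial^{i-1}H\rangle$$
is, given $\mathcal F_{l-1}$, a field of tight size.

By the chain rule, $\partial^i\phi(Z_k)=\Psi_i(Z_k,\dots,\partial^iZ_k)$, where $\Psi_i$ has polynomially bounded gradient. Lemma 9(b) gives the claim for $l$. At the output layer, $\sup|\partial^iZ_k^{(L+1)}|$ is thus tight, and polarisation concludes the proof. ∎

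Suppose that a function $g$ on a Hilbert space has a $B$-Lipschitz gradient on the ball of radius $R+1$. Taylor's formula gives
$$\sup_{\|w\|\le R}\|\nabla g(w)\|\le\frac2\eta\sup_{\|w\|\le R+1}|g(w)|+B\eta,\qquad0<\eta\le1.\tag{10}$$

Write $U=U_{\mathbf p}$. Along a subsequence, (4) holds almost surely for all integers $R$. For each $R$, Lemma 10 and Fatou's lemma give, almost surely, a further random subsequence along which the first two derivatives of $f_{\mathbf p}$ are bounded on the ball of radius $R+1$. By (10), the gradients of $f_{\mathbf p}(x,U^*\cdot)$ are uniformly Cauchy along it.

Hence $f$ is $C^1$ in $w$. Its gradient is bounded, and Lipschitz in $w$, uniformly on bounded sets of $(x,w)$. If Lemma 10 applies with $j=3$, the same argument for the directional derivatives shows that $f$ is $C^2$ in $w$.

Now apply (10) to the two differences in (4), along the full sequence. Uniformly on bounded sets,
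$$\nabla f_{\mathbf p}(x,\Delta)-U^*\nabla f(x,U\Delta)\xrightarrow{\rm pr}0,\qquad U\nabla f_{\mathbf p}(x,U^*w)-\nabla f(x,w)\xrightarrow{\rm pr}0.$$
The second limit implies $(I-UU^*)\nabla f\xrightarrow{\rm pr}0$ uniformly. Combined with the first, this gives, again uniformly on bounded sets,
$$U\nabla\mathcal L_{\mathbf p}(\Delta)-\nabla\mathcal L(U\Delta)\xrightarrow{\rm pr}0,\qquad\Theta_{\mathbf p}(x,x';\Delta)-\Theta(x,x';U\Delta)\xrightarrow{\rm pr}0.\tag{11}$$

The map $\nabla\mathcal L$ is Lipschitz on balls, and $\|w_t\|^2\le t\int_0^t\|\dot w_u\|^2du\le t\mathcal L(0)$. The limiting flow is therefore unique and global. Similarly $|\Delta_t|^2\le t\mathcal L_{\mathbf p}(0)$, so both flows stay in a ball of tight radius up to time $t_0$.

By (11), $U\Delta_t$ solves the limiting equation with an error that vanishes uniformly in probability. Grönwall's inequality gives $\sup_{t\le t_0}\|U\Delta_t-w_t\|\xrightarrow{\rm pr}0$. The other two limits follow from (4) and (11). For gradient descent, the iterates have tight norms by Lemma 10, and induction on the step replaces Grönwall's inequality. ∎

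### B.5 Proof of Theorem 8

If all the Lévy measures are trivial, the kernels are deterministic and do not depend on the shifts. Then $f$ is affine in $w$ and $\Theta=Q^{(L+1)}$.

For the second part, fix $x=x_1$ and $s_0=(x,0)$. Split $w=(w',w^{\rm out})$ into hidden and output parameters. Then
$$f(x,w)=F(w')+\langle w^{\rm out},\Phi(w')\rangle,$$
where $F(w')=\zeta_1^{(L+1)}(s(x,w'))$ and $\Phi(w')=Q^{(L+1)}(s(x,w'),\cdot)$. By Appendix B.4, $F$ is $C^2$ and $\Phi$ is $C^1$. Put
$$q=\|\Phi\|^2,\qquad u=\nabla q(0),\qquad G=\nabla F(0),\qquad\mathsf H=\nabla^2F(0),\qquad\xi=\langle u,G\rangle.$$
We have $\Theta(x,x;w)=q(w')+\|\nabla F(w')+D\Phi(w')^*w^{\rm out}\|^2$ and $D\Phi(0)^*\Phi(0)=u/2$. Therefore
$$\Gamma:=\langle\nabla_w\Theta(x,x;0),\nabla_wf(x,0)\rangle=2\xi+2\mathsf H[G,G].\tag{12}$$

**Step 1: $u\ne0$ with positive probability.** Let $l$ be the highest layer with $\rho^{(l)}\ne0$, so that $a^{(i)}>0$ for $l<i\le L$. Since $Q^{(l)}(s_0,s_0)\ge\sigma_b^2$, there is a line of parameters $w'$ along which $\beta_1^{(l)}=\epsilon$ and all other shifts vanish. On this line,
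$$K^{(l+1)}(s,s)=\kappa:=\kappa_0+\tilde\lambda_1^{(l)}\phi\big(\zeta_1^{(l)}(s_0)+\epsilon\big)^2,\qquad Q^{(l+1)}(s,s)=\kappa+c,$$
where $\kappa_0\ge\sigma_b^2$ and $c\ge0$ involve neither $\epsilon$ nor $\zeta_1^{(l)}$.

For $i>l$, the diagonal values $k_i,q_i$ of $K^{(i)},Q^{(i)}$ satisfy
$$k_{i+1}=\sigma_b^2+a^{(i)}\mathbf E\phi(\sqrt{k_i}g_1)^2,\qquad q_{i+1}=k_{i+1}+a^{(i)}q_i\,\mathbf E\phi'(\sqrt{k_i}g_1)^2.$$
Thus $q=\Psi_c(\kappa)$ for a real-analytic function $\Psi_c$ on $(0,\infty)$. The form of the Gaussian density gives $\mathbf E\phi'(\sqrt kg_1)^2\ge c_0/\sqrt k$ for $k\ge\sigma_b^2$, with $c_0>0$. As $q_i\ge k_i$, we get $q_{i+1}\ge a^{(i)}c_0\sqrt{q_i}$. Hence $\Psi_c(\kappa)\to\infty$ as $\kappa\to\infty$, and $\Psi_c$ is constant on no interval.

On the event $\tilde\lambda_1^{(l)}>0$, the $C^1$ function $z\mapsto\Psi_c(\kappa_0+\tilde\lambda_1^{(l)}\phi(z)^2)$ is therefore non-constant. Its derivative is non-zero on an open set. Conditionally on $\kappa_0,c,\tilde\lambda_1^{(l)}$ and $K^{(l)}$, the variable $\zeta_1^{(l)}(s_0)$ is a non-degenerate Gaussian, so it lies in that set with positive probability.

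From now on we condition on everything except $\zeta_1^{(L+1)}$, and assume $u\ne0$. Then $u$ is fixed, and $G,\mathsf H$ are jointly centred Gaussian.

**Step 2: $\operatorname{Var}\xi>0$.** In this step $o(\cdot)$ and $O(\cdot)$ refer to $\epsilon\to0$. Let $s_\epsilon=s(x,\epsilon u)$ and
$$d_i^2=K^{(i)}(s_\epsilon,s_\epsilon)-2K^{(i)}(s_\epsilon,s_0)+K^{(i)}(s_0,s_0).$$
Each $d_i$ tends to zero, and $\operatorname{Var}\xi=\lim d_{L+1}^2/\epsilon^2$.

We first show that $d_i=O(d_{i+1})$ if $a^{(i)}>0$. By (2), $d_{i+1}^2\ge a^{(i)}\mathbf E(\phi(X+d_iY_\epsilon)-\phi(X))^2$. Here $X\sim\mathcal N(0,K^{(i)}(s_0,s_0))$ and $Y_\epsilon\sim\mathcal N(0,1)$ are jointly Gaussian. Any sequence $\epsilon\to0$ with $d_i>0$ has a subsequence along which their correlation converges. Along it, Fatou's lemma gives
$$\liminf d_{i+1}^2/d_i^2\ge a^{(i)}\mathbf E[\phi'(X)^2Y^2]>0$$
for a standard Gaussian $Y$, as required.

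Next we show by induction that $d_i=o(\epsilon)$ implies $Q^{(i)}(s_\epsilon,s_\epsilon)-Q^{(i)}(s_0,s_0)=o(\epsilon)$. The corresponding statement for $K^{(i)}$ follows from the triangle inequality. This settles the cases $i=1$ and $a^{(i-1)}=0$, where $Q^{(i)}=K^{(i)}$. Otherwise $d_{i-1}=o(\epsilon)$, and we use (2), the induction hypothesis and the smoothness of $k\mapsto\mathbf E\phi'(\sqrt kg_1)^2$ on $(0,\infty)$.

If $\operatorname{Var}\xi$ were zero, we would thus have $q(\epsilon u)-q(0)=o(\epsilon)$. This contradicts $u\ne0$.

**Step 3: conclusion.** Since $\Theta(x,x;0)\ge\|G\|^2\ge\xi^2/\|u\|^2$, its law has unbounded support.

By Fernique's theorem, $\|G\|$ and $\|\mathsf H\|_{\rm op}$ have finite second moments. Gaussian regression gives $G=\xi G_0+G^\perp$ and $\mathsf H=\xi\mathsf H_0+\mathsf H^\perp$. Here $G_0,\mathsf H_0$ are fixed and bounded, and $(G^\perp,\mathsf H^\perp)$ is independent of $\xi$.

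Choose $B$ with $\Pr(\|\mathsf H^\perp\|_{\rm op}\le B)>0$, and let $\epsilon>0$. By separability, some Borel set $V$ of diameter at most $\epsilon$ satisfies $\Pr(G^\perp\in V,\|\mathsf H^\perp\|_{\rm op}\le B)>0$. The difference of two independent copies of $(G^\perp,\mathsf H^\perp)$, divided by $\sqrt2$, has the same law as one copy. Hence the event
$$\{\|G^\perp\|\le\epsilon,\ \|\mathsf H^\perp\|_{\rm op}\le2B,\ \epsilon\le\xi\le2\epsilon\}$$
has positive probability. On it, (12) gives $\Gamma\ge2\epsilon-C\epsilon^2$, with $C$ independent of $\epsilon\le1$. Taking $\epsilon$ small shows that $\Pr(\Gamma\ne0)>0$.

Finally,
$$\tfrac d{dt}\Theta(x,x;w_t)\big|_{t=0}=\sum_i\big(y_i-f(x_i,0)\big)\langle\nabla_w\Theta(x,x;0),\nabla_wf(x_i,0)\rangle.$$
This is affine in $y$, and the coefficient of $y_1$ is $\Gamma$. The set of labels for which it vanishes almost surely is therefore empty or a proper affine subspace of $\mathbb R^n$. ∎
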